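# SELECTING INTERACTIONS WITH FEW PREDICTORS PER RECORD: LOWER BOUNDS FOR THE LASSO AND ITS TREE RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online methods for selecting interactions among categorical predictors save resources by reading only part of each record. The MCTs-IS method relaxes a LASSO over interactions into the search for an optimal screened decision tree (DT), but places no cap on how much of a record it reads. This paper determines how small such a cap can be under arbitrary distributions. Consider $q$ predictors with at most $q$ values each, a small penalty $\lambda\ge e^{-\sqrt q}$, and a small fixed accuracy. Solving the LASSO takes $\Theta(\sqrt{q\ln(1/\lambda)})$ predictors per record. Matching the loss of the optimal screened DT takes $\Theta(\sqrt{q+q\ln(1/\lambda)/\ln q})$. Below either threshold $m_*$, no number of records suffices. With $m$ predictors per record, between a large multiple of $m_*$ and $q^{0.99}$, the number of records needed is $\exp(\Theta(m_*^2/m))$. When $\lambda\le1/q$ and a small constant fraction $1/\rho$ of each record is read by a rule fixed in advance, the LASSO needs $\lambda^{-\Theta(\rho)}$ records and the DT problem needs $\lambda^{-\Theta(\rho/\ln\rho)}$. The upper bounds do not restrict computation, and the returned DT need not itself pass the screen.

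## 1 INTRODUCTION

An interaction among categorical predictors is the event that several predictors take prescribed values. Every leaf of a DT describes one such event. Anonymous (n.d.) select interactions by placing a LASSO penalty on the leaves of several DTs, and then relax this problem to learning single DTs. A safe-screening rule inherited from the LASSO prunes the splits that involve too little data. Their algorithm, MCTs-IS, processes records one at a time, reads a subset of the predictors in each, and is shown to converge to the optimal screened DT.

Partial reading is offered as a main source of the method's efficiency, but the convergence theorem bounds neither the size of the subset nor the number of records. The screen does not bound the subset either. When predictors are rare or dependent, an interaction of all $q$ predictors can have constant probability, so a screened DT can have depth $q$. This raises two questions. How few predictors per record could an improved method read? And does relaxing the LASSO to a DT save any information, in addition to computation?

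**Contributions.** We study learners that read at most $m$ predictors per record, in the worst case over distributions. Throughout, $m$ is at most a small fraction of $q$, the penalty $\lambda$ is small, and the accuracy $\varepsilon$ satisfies $e^{-\sqrt q}\le\lambda\le\varepsilon\le1/10$.

We prove lower bounds that apply to every adaptive learner. They determine the least workable $m$ for both problems up to constant factors. For $\lambda=1/q$ and fixed $\varepsilon$, it is $\Theta(\sqrt q)$ for the DT problem and $\Theta(\sqrt{q\ln q})$ for the LASSO. In between, the relaxation is solvable and the LASSO is not, even with unlimited data.

We give upper bounds on the number of records with matching exponents. For the DT problem they match when $m\le q^{0.99}$. They rest on an estimator of the loss of a whole DT, which works at budgets too small to estimate the probability of one leaf to within $\lambda$.

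For reading rules fixed in advance, we prove a stronger lower bound whose exponent is tight without the restriction $m\le q^{0.99}$. It gives the exponent $\rho/\ln\rho$ in the abstract.

**Related Work.** Chaouki et al. (2024) also prove asymptotic convergence of a tree search to an optimal DT. Learning under a cap on the predictors read was introduced by Ben-David & Dichterman (1998). Birkendorf et al. (1998) show that learning decision lists to arbitrary accuracy requires half of the predictors. A constant number suffices for linear regression without interactions (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012), while other losses have precision limits (Bullins et al., 2016). Kou et al. (2027) treat margin halfspaces under random erasures, where complete unlabeled records remove the difficulty. Our adaptive lower bounds persist when the distribution of the predictors is known.

The probability of a single interaction is well understood. Finding it to within $\delta$ takes $\Theta(\sqrt{q\ln(1/\delta)})$ predictors per record, by the approximate degree of AND (Buhrman et al., 1999). When each predictor is kept with probability $1/\rho$, it takes $\delta^{-\Theta(\rho)}$ records, by results on lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013; Polyanskiy et al., 2017). Our LASSO upper bound is essentially an application of these results. Applied leaf by leaf to a DT, they give the exponent $\rho$, which we improve to the optimal $\rho/\ln\rho$ for fixed reading rules.

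Tight trade-offs between the number of coordinates read and the distinguishing advantage are known for AND and for symmetric functions (Bogdanov & Williamson, 2017; Bogdanov et al., 2019; Huang & Viola, 2019). We obtain a counterpart for DTs, with lower bounds that apply to selecting the tree structure alone. Quantum algorithms that guess a child at every split bound the approximate degree of DTs (Lin & Lin, 2016; Cornelissen et al., 2022), and we borrow the guessing idea. A logarithmic saving like ours occurs in oracle identification (Kothari, 2014). Such degree bounds do not say how the number of records falls as the budget grows.

**Organization.** Section 2 defines the problems and states the main theorems. Section 3 describes the estimator. Section 4 constructs the hard distributions. All proofs are in Appendix A.

## 2 The Problem Formulation

### 2.1 The LASSO and its DT relaxation

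Records $(x,y)$ are drawn independently from an unknown distribution on $\{0,\dots,K-1\}^q\times\{0,1\}$. A *cell* is a set obtained by fixing the values of some predictors, possibly none. The loss of a function $h$ is $R(h)=\mathbb E(y-h(x))^2$. With no limit on the number of DTs, the LASSO of Anonymous (n.d.) ranges over all cells $S$:

$$L(w)=R\Big(\sum_S w_S1_S\Big)+\lambda\sum_S|w_S|. \tag{1}$$

**Definition 1 (Screened DT).** *Each internal node, or **split**, of a DT tests one predictor and has one child per value. No predictor is repeated on a path, and each node is identified with its cell. A **twig** is a split whose children are all leaves. A DT is **screened** if every split has a child $S$ with*

$$\mathbb E[y1_S]+c_F\sqrt{P(S)}\ge\lambda. \tag{2}$$

*The loss $L_T$ of a DT $T$ is the minimum of $R(h)$ over functions $h$ that are constant on its leaves.*

Eq. 2 is the pruning rule in Theorem 4 of Anonymous (n.d.). Their search is over maximal screened DTs, which gives the same optimum because splitting cannot increase $L_T$.

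### 2.2 Learning with a reading budget

**Definition 2 (Learner).** *A learner with budget $m$ sees the response of each record and reads at most $m$ of its predictors, one at a time. Each choice may depend on a random seed and on everything seen so far. The learner is a **fixed design** if its choices within a record do not depend on the other records.*

We consider three sample complexities. Each is the least number of records with which some learner succeeds with probability at least $2/3$ for every distribution, and is $\infty$ if there is none.

- $N_L$: return $\hat w$ with $L(\hat w)\le\min_wL(w)+\varepsilon$.
- $N_T$: return a DT $\hat T$ with $L_{\hat T}\le\min_{T\text{ screened}}L_T+\varepsilon$.
- $N_F$: the same task as for $N_T$, with a fixed design.

The DT $\hat T$ need not be screened, and may have up to $2^{q^{3/4}}$ splits. Some size limit is necessary, since the complete DT always has the least loss.

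**Assumption 1.** *The numbers $q$, $\rho=q/m$ and $1/\lambda$ exceed a sufficiently large absolute constant. Also $K\ge2$, $c_F\in[0,1]$ and $e^{-\sqrt q}\le\lambda\le\varepsilon\le1/10$.*

Write $\Lambda=\ln(1/\lambda)$ and define

$$E_L=\rho\Lambda,\qquad E_T=\rho\Big(\frac{\Lambda}{\ln q}+\ln\frac1\varepsilon\Big),\qquad E_F=\rho\Big(\frac{\Lambda}{\ln\rho}+\ln\frac1\varepsilon\Big).$$

The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Under Assumption 1, let $(N,E)$ be any of $(N_L,E_L)$, $(N_T,E_T)$ and $(N_F,E_F)$. Then $N\ge e^{cE}$, and $N=\infty$ if $m\le cE$. The bounds on $N_L$ and $N_T$ hold even if the learner is given the distribution of $x$.*

**Theorem 2.** *Under Assumption 1, if $m\ge CE_L$ then $N_L\le Kq^2e^{CE_L}$. If $m\ge CE_F$ then $N_T\le N_F\le Kq^2e^{CE_F}$. Both bounds are attained by fixed designs, and the returned DT has at most $4q/\lambda^2$ splits.*

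**Corollary 1.** *Under Assumption 1, with $K\le q$, the following hold.*

*(a) The least budgets at which $N_L$ and $N_T$ are finite are*

$$m_L=\Theta\big(\sqrt{q\Lambda}\big),\qquad m_T=\Theta\Big(\sqrt{q\big(\Lambda/\ln q+\ln(1/\varepsilon)\big)}\Big).$$

*(b) If $Cm_L\le m\le q^{0.99}$, then $\ln N_L=\Theta(m_L^2/m)$. If $Cm_T\le m\le q^{0.99}$, then $\ln N_T=\Theta(m_T^2/m)$.*

*(c) If $\varepsilon$ is fixed, $\lambda\le1/q$ and $m\ge Cm_L$, then $N_L=\lambda^{-\Theta(\rho)}$ and $N_F=\lambda^{-\Theta(\rho/\ln\rho)}$.*

**Remark 1.** *MCTs-IS has no cap on its reads, so Theorem 1 does not contradict its convergence. It limits every capped version of the method. For $m\le c\sqrt q$, the proof gives distributions on which a screened DT has loss at most $0.03$. Yet for any learner and any number of records, on one of them the returned DT has loss above $0.15$ with probability at least $2/3$. A constant prediction has loss $0.25$.*

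## 3 The Proposed Estimator

Let $f$ be computed by a DT with at most $s\ge1$ twigs and leaf values in $[0,1]$. Fix $p\in(0,1/4]$ and $\delta\in(0,1)$. Let $A$ contain each predictor independently with probability $p$. We estimate $f(x)$ from the predictors in $A$ in three steps.

**1) Default children.** Let $\tau(v)$ count the twigs in the subtree at $v$. A split $v$ is *lopsided* if it has a child $v^\circ$ with $\tau(v^\circ)>(1-\sqrt p)\tau(v)$. This child is unique and is called its *default*. The edges from a lopsided split to its other children are *exits*. All remaining splits are *balanced*.

Passing a balanced split multiplies $\tau$ by at most $e^{-\sqrt p}$, and taking an exit multiplies it by at most $\sqrt p$. Since $\tau\ge1$ at every split, any path has at most $b$ balanced splits and $\nu$ exits, where

$$b=1+\frac{\ln s}{\sqrt p},\qquad \nu=1+\Big\lfloor\frac{2\ln s}{\ln(1/p)}\Big\rfloor. \tag{3}$$

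**2) Interpolation.** We attach two polynomials in $z\in\mathbb C$ to every node. At a leaf, $F_v$ and $G_v$ both equal the leaf value. If $v$ tests predictor $i$, let $v_x$ be the child selected by $x$, and define them as follows.

| Split $v$ | $F_v$ | $G_v$ if $i\in A$ | $G_v$ if $i\notin A$ |
|---|---|---|---|
| balanced | $F_{v_x}$ | $G_{v_x}/p$ | $0$ |
| lopsided | $zF_{v_x}+(1-z)F_{v^\circ}$ | $\frac zpG_{v_x}+(1-\frac zp)G_{v^\circ}$ | $G_{v^\circ}$ |

Write $F$ and $G$ for the polynomials at the root. Then $F(1)=f(x)$, and $G$ uses only the predictors in $A$. Predictor $i$ does not occur below $v$, so induction gives $\mathbb E_AG=F$.

**3) Extrapolation.** The unbiased estimate $G(1)$ can be exponentially large in the depth. We therefore evaluate $G$ near $0$ and extrapolate with a Carleman-type formula (Aizenberg, 1993). Put

$$a=4\ln\frac{2\cdot4^\nu}{\delta},\qquad \varphi(t)=\frac{e^{a(t-1)}}{t^{\nu+1}(t-1)},\qquad g_f=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\operatorname{Re}t=1/p}G(1/t)\varphi(t)\,dt, \tag{4}$$

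where vertical lines are oriented upward.

**Theorem 3.** *For every $x$ we have $|\mathbb E_Ag_f-f(x)|\le\delta$. Moreover $|g_f|\le M$ for every $x$ and $A$, where*

$$\ln M=\frac Cp\Big(1+\frac{\ln s}{\ln(1/p)}+\ln\frac1\delta\Big).$$

**Remark 2.** *A balanced split adds $\ln(1/p)$ to $\ln M$. An exit adds order $1/p$, but it shrinks the remaining DT by a factor $\sqrt p$. This is the source of the divisor $\ln(1/p)$.*

**Algorithm 1: Selecting a DT with budget $m$**

1. Set $p=1/(2\rho)$, $\delta=\varepsilon/10$ and $s=4/\lambda^2$. Let $\mathcal H$ contain all DTs with at most $s$ twigs whose leaf values are multiples of $\varepsilon$ in $[0,1]$.
2. For each record $(x,y)$, draw $A$. If $|A|>m$, read nothing and give every $h\in\mathcal H$ the score $0$. Otherwise read $A$ and give $h$ the score $g_f$ for $f=(y-h(\cdot))^2$.
3. Return the DT with the smallest average score.

## 4 Theoretical Analysis

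The lower bounds hide a bit in the predictors so that a few long interactions recover it and short reads do not. We start from the approximate degree of OR (Nisan & Szegedy, 1994), in the dual form of Bogdanov et al. (2016).

**Fact 1.** *Let $\eta=1/4000$. There is $\gamma\in(0,1)$ such that, for every $n\ge1$, two distributions $P_0,P_1$ on $\{0,1\}^n$ have the same marginal on every set of fewer than $\gamma\sqrt n$ coordinates and satisfy $P_j(\mathrm{OR}=j)\ge1-\eta$ for $j=0,1$.*

The next lemma combines this fact with two standard devices, block composition (see Bun & Thaler, 2015) and secret sharing by linear codes (Massey, 1993).

**Lemma 1.** *Let $r,n\ge1$ and $k=\gamma r\sqrt n/20$. There are two pairs $(Q_0,Q_1)$ of distributions on $r$ blocks of $n$ bits. In each pair, the marginals agree on every set of fewer than $k$ coordinates, and:*

- *in the **coded pair**, some function of the $r$ block ORs equals $\sigma$ with probability at least $0.99$ under $Q_\sigma$, for $\sigma=0,1$;*
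- *in the **parity pair**, the all-zero string satisfies $Q_0(\mathbf0)-Q_1(\mathbf0)\ge2\cdot3^{-r}$.*

**Definition 3 (Hard distributions).** *Given an integer $1\le r\le\sqrt q$, set*

$$\ell=\Big\lfloor\frac q{2r}\Big\rfloor,\qquad\theta=\frac\gamma{2000},\qquad n=\min\{\ell,\lfloor(\theta\rho)^2\rfloor\},\qquad d=\Big\lceil\frac{5\ln(1/\varepsilon)}{\ln q}\Big\rceil.$$

*Write $x=(X,U)$. The part $U$ consists of $\lceil q/2\rceil$ independent fair bits. The part $X$ contains $r$ disjoint groups of $\ell$ predictors. Draw a fair bit $\sigma$ and a string from $Q_\sigma$. Write its $i$-th block into the $i$-th group through a uniformly random injection, independently for each $i$, and set the rest of $X$ to zero. The injections are **fresh** if they are redrawn for every record. They are **frozen** if they are drawn once and become part of the distribution.*

*For a set $J$ of $d$ coordinates of $U$, the distribution $D_J$ has response*

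$$y=\sigma\oplus\xi\oplus\bigoplus_{j\in J}U_j,$$

*where $\xi$ is an independent bit with mean $0.01$. The null distribution $D_\varnothing$ has the same predictors and an independent fair response.*

Diluting an indistinguishable pair with zeros follows an idea from Bogdanov & Williamson (2017) and Huang & Viola (2019). The set $J$ ensures that the tree structure is hard to select even though the leaf values are fitted for free.

**Lemma 2.** *Under Assumption 1, use fresh injections with any learner, or frozen injections with a fixed design. After $N$ records, the laws of the output under $D_J$ and $D_\varnothing$ are within total variation distance $Ne^{-cr\rho}$. They are equal if $m\le cr\rho$. In the frozen case this holds for the joint law of the output and the injections.*

**Lemma 3.** *Under Assumption 1, fix the injections if they are frozen, and let $J$ be uniform. Any fixed function $h$ has $R(h)\le1/4-\varepsilon$ under $D_J$ with probability at most $1/3$. The same holds for $L_T$, for any fixed DT $T$ with at most $2^{q^{3/4}}$ splits.*

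**Remark 3.** *It remains to find how many blocks each model can afford. The LASSO pays a factor $3$ in $\ell_1$ norm per block, so it affords $r\asymp\Lambda$. A DT must branch on the position of the first $1$ in each block. It pays a factor of at most $q$ per block with fresh injections and at most $\rho^2$ with frozen ones, so it affords $r\asymp\Lambda/\ln q$ and $r\asymp\Lambda/\ln\rho$, respectively. These three values of $r$ give the three exponents in Theorem 1.*

## CONCLUSIONS AND FUTURE WORK

Under Assumption 1, we determined the least reading budget for the interaction LASSO and for its screened DT relaxation, up to constant factors. For fixed accuracy and $\lambda\le1/q$, the relaxation saves a factor $\Theta(\sqrt{\ln q})$. One exponent is left open: for adaptive learners with $m=q^{1-o(1)}$, our bounds $E_T$ and $E_F$ differ by a factor of up to $\ln q/\ln\rho$. Closing this gap would show whether adapting across records, as tree search does, improves the worst-case exponent at large budgets. We also do not know whether a budget of order $m_T$ suffices when the returned DT must itself be screened.

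## REFERENCES

L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

Anonymous. Identifying interactions among categorical predictors with Monte-Carlo tree search. Manuscript under double-blind review, n.d.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.

A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 1998.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, 2017.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

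B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *NeurIPS*, 2016.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.

A. Chaouki, J. Read, and A. Bifet. Online learning of decision trees with Thompson sampling. In *AISTATS*, 2024.

A. Cornelissen, N. S. Mande, and S. Patro. Improved quantum query upper bounds based on classical decision trees. arXiv:2203.02968, 2022.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

E. Hazan and T. Koren. Linear regression with limited observation. In *ICML*, 2012.

X. Huang and E. Viola. Approximate degree-weight and indistinguishability. ECCC TR19-085, 2019.

R. Kothari. An optimal quantum algorithm for the oracle identification problem. In *STACS*, 2014.

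Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885, 2027.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 2016.

J. L. Massey. Minimal codewords and secret sharing. In *Joint Swedish-Russian Workshop on Information Theory*, 1993.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

## A APPENDIX A

### A.1 The lower bounds

Assumption 1 and the choice of $d$ give

$$q^{d/5}\ge1/\varepsilon,\qquad d\le\sqrt q,\qquad 3^d\le3\varepsilon^{-1/4}\le3\lambda^{-1/4}. \tag{5}$$

**Proof of Lemma 1.** Let $B_0,B_1$ be distributions on $\{0,1\}^r$ whose marginals agree on every set of fewer than $r/20$ coordinates. Define $Q_\sigma$ by drawing $\omega\sim B_\sigma$ and then drawing block $i$ from $P_{\omega_i}$, independently for each $i$. A set of fewer than $k$ coordinates has $\gamma\sqrt n$ or more coordinates in fewer than $r/20$ blocks. By Fact 1, its conditional marginal depends on $\omega$ only through those blocks. Hence its marginal is the same under $Q_0$ and $Q_1$.

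For the parity pair, let $B_\sigma$ be uniform on the strings of parity $\sigma$. Then

$$Q_0(\mathbf0)-Q_1(\mathbf0)=2^{1-r}\big(P_0(\mathbf0)-P_1(\mathbf0)\big)^r\ge2\cdot3^{-r}.$$

For the coded pair, we choose $B_0,B_1$ with supports at Hamming distance at least $r/20$. If $r\le20$, take point masses at the two constant strings. Otherwise, draw a uniform matrix $\Gamma\in\mathbb F_2^{r\times\lfloor r/2\rfloor}$ and a uniform vector $u\in\mathbb F_2^r$. At most $2^{0.29r}$ vectors have weight below $r/20$. So the probability that some set of fewer than $r/20$ rows of $\Gamma$ is dependent, or that $u$ is at distance below $r/20$ from the column space, is at most

$$2^{0.29r-\lfloor r/2\rfloor}+2^{0.29r+\lfloor r/2\rfloor-r}\le3\cdot2^{-0.21r}<1.$$

Fix $\Gamma$ and $u$ for which neither event occurs. Let $B_\sigma$ be uniform on the column space shifted by $\sigma u$. Its marginals on fewer than $r/20$ coordinates are uniform.

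Decode the vector of block ORs to the nearer support. An error requires at least $r/40$ of the ORs to differ from $\omega$. The expected number that differ is at most $\eta r$, so Markov's inequality bounds the error probability by $40\eta=0.01$. □

**Proof of Lemma 2.** Assume that no predictor is read twice in a record. Call a read a *hit* if its predictor lies in the image of an injection. Stop the run when the learner requests its $\lceil k\rceil$-th hit within one record, before that request is answered.

Condition on the seed and on all injections. Under both $D_J$ and $D_\varnothing$, the pair $(y,U)$ is uniform, and given this pair the hidden string follows a mixture of $Q_0$ and $Q_1$. The probability of a stopped transcript is a product over records, and each factor involves a marginal on fewer than $k$ hidden coordinates. By Lemma 1 it is the same under both distributions. The total variation distance is therefore at most the probability of stopping under $D_\varnothing$.

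Let $H$ be the number of hits in one record of the unstopped run. Condition on the seed and on this record's $y$, $U$ and hidden string. With fresh injections, condition also on the earlier records. With a fixed design, the other records do not affect $H$, and we do not condition on them. In both cases the injections of this record remain uniform.

Even given the identities of the previous hits, the remaining coordinates of a block are placed uniformly among the unread predictors of its group. A read made while fewer than $\ell/2$ predictors of its group have been read is thus a hit with conditional probability at most $2n/\ell$. All other reads lie in at most $2m/\ell$ groups, and give at most $2mn/\ell$ hits. Hence

$$\mathbb E\,2^H\le2^{2mn/\ell}(1+2n/\ell)^m\le e^{4mn/\ell}.$$

Since $\ell\ge q/(4r)$ and $\sqrt n\le\theta\rho$,

$$4mn/\ell\le16rn/\rho\le16\theta r\sqrt n=0.16k. \tag{6}$$

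It follows that $P(H\ge k)\le e^{0.16k}2^{-k}\le e^{-k/2}$.

If $n=\ell$, Eq. 6 gives $m<k$, so the run never stops. This case applies whenever $m\le\theta^2r\rho$, because then $\ell\le m\rho/r\le(\theta\rho)^2$. Otherwise $n=\lfloor(\theta\rho)^2\rfloor$ and $k\ge\gamma\theta r\rho/40$. A union bound over the $N$ records finishes the proof. □

**Proof of Lemma 3.** Put $Y=(-1)^y$ and $\chi_J=(-1)^{\sum_{j\in J}U_j}$. The law of $x$ does not depend on $J$. Also $\mathbb E[Y\mid x]=\zeta(X)\chi_J(U)$, where $|\zeta|\le1$ and $\zeta$ does not depend on $J$. The functions $\zeta\chi_J$ are orthogonal in $L^2$ and have norm at most $1$.

Let $\psi=1-2h$. If $\|\psi\|=0$, then $R(h)=1/4$. Otherwise

$$1-4R(h)=2\langle\psi,\zeta\chi_J\rangle-\|\psi\|^2\le\frac{\langle\psi,\zeta\chi_J\rangle^2}{\|\psi\|^2}.$$

By Bessel's inequality, the right side sums to at most $1$ over $J$. So at most $1/(4\varepsilon)$ sets $J$ have $R(h)\le1/4-\varepsilon$. By Eq. 5 there are at least $(q/(2d))^d\ge q^{d/5}\ge1/\varepsilon$ sets in total, which proves the first claim.

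For a DT, $1-4L_T=\sum_SP(S)\,\mathbb E[Y\mid S]^2$, where the sum is over the leaves of positive probability. There are at most $2^{q^{3/4}}+1$ such leaves, because the predictors take two values. A leaf contributes zero unless its path tests every coordinate in $J$.

Leaves that test more than $2q^{3/4}$ coordinates of $U$ have total probability at most $2^{1-q^{3/4}}\le\varepsilon/3$. Any other leaf tests all of a uniform $J$ with probability at most $(4q^{-1/4})^d\le q^{-d/5}\le\varepsilon$. Thus $\mathbb E_J[1-4L_T]\le4\varepsilon/3$, and Markov's inequality gives $P_J(1-4L_T\ge4\varepsilon)\le1/3$. □

**Proof of Theorem 1.** Suppose that, for some choice in Definition 3, the optimum to be matched is at most $1/4-2\varepsilon$ for every $J$ and every frozen injection. A successful output then has loss at most $1/4-\varepsilon$. For the LASSO this uses that the penalty is nonnegative.

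Let $J$ be uniform. A successful learner run on $D_J$ reaches this loss with probability at least $2/3$. When it is run on $D_\varnothing$, its output is independent of $J$. By Lemma 3, that output reaches this loss under $D_J$ with probability at most $1/3$. Lemma 2 therefore gives

$$N\ge\tfrac13e^{cr\rho},\qquad\text{and } N=\infty\text{ if }m\le cr\rho. \tag{7}$$

The factor $1/3$ is absorbed by reducing $c$, since $\rho$ is large. With fresh injections, $x$ has one fixed distribution, which may be given to the learner. We now make the required choices, all with $1\le r\le\sqrt q$.

For the coded pair, let $h^*$ be the decoded bit plus $\sum_{j\in J}U_j$ modulo $2$. Then $R(h^*)\le0.02$. Note that $0.03\le1/4-2\varepsilon$.

*1) The LASSO.* Take the coded pair, fresh injections and $r=\lfloor\Lambda/2\rfloor$. The function $h^*$ is a Boolean function of $r+d$ cell indicators, namely "group $i$ is all zero" and "$U_j=0$" for $j\in J$. Products of these are again cell indicators. Write $h^*$ as a sum of products of the indicators and their complements, and expand. The resulting weights satisfy

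$$\|w\|_1\le3^{r+d}\le3\lambda^{-0.8}.$$

Thus $L(w)\le0.02+3\lambda^{0.2}\le0.03$, and Eq. 7 proves the claim for $N_L$.

*2) The DT, first term of the exponent.* Take the coded pair. Consider the DT that tests the coordinates in $J$ and then scans each group in turn, moving on when it finds a $1$ or exhausts the group. With frozen injections it scans only the $n$ predictors that hold the block. This DT computes $h^*$.

Each scan has at most $W$ outcomes, where $W=q$ for fresh injections and $W=\rho^2$ for frozen ones. Choose $r=\lceil\Lambda/(2\ln W)\rceil$. The DT then has at most $2^dW^{r-1}\le3\lambda^{-3/4}$ twigs.

Replace every topmost split that fails the screen by a leaf. The result is screened. Since $\mathbb E[y\mid x]\ge0.01$, each of the two possible children of a failing split has probability below $100\lambda$. The replaced splits have disjoint subtrees, so there are no more of them than twigs. Their total probability is at most $600\lambda^{1/4}\le0.01$. The screened DT therefore has loss at most $0.03$.

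*3) The DT, second term of the exponent.* Suppose $\varepsilon$ is below a sufficiently small absolute constant. Take the parity pair, fresh injections and $r=\lfloor\ln(1/\varepsilon)/10\rfloor$, so that $3^{-r}\ge\varepsilon^{0.11}$. Consider the DT that tests $J$ and then scans $X$ until it finds a $1$.

We have $P(X=\mathbf0)\ge3^{-r}$. So every split has a child $S$ of probability at least $2^{-d}3^{-r}$. By Eq. 5, $\mathbb E[y1_S]\ge\varepsilon^{0.36}/300\ge\lambda$, and the DT is screened. Put

$$\beta=\mathbb E[Y\chi_J1_{X=\mathbf0}]=0.49\big(Q_0(\mathbf0)-Q_1(\mathbf0)\big)\ge0.98\cdot3^{-r}.$$

The function $h=(1-\beta\chi_J1_{X=\mathbf0})/2$ is constant on the leaves, and

$$4R(h)=1-2\beta^2+\beta^2P(X=\mathbf0)\le1-\beta^2\le1-8\varepsilon.$$

Finally, apply Eq. 7 with the larger of the values of $r$ from steps 2 and 3. If $\varepsilon$ is too large for step 3, then $\ln(1/\varepsilon)=O(1)$, and step 2 already has $r\ge1$. In either case $r\ge c(\Lambda/\ln W+\ln(1/\varepsilon))$. Taking $W=q$ proves the claim for $N_T$, and taking $W=\rho^2$ proves it for $N_F$. □

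### A.2 The upper bounds

**Proof of Theorem 3.** For $|1-z|<1$, put $\kappa(z)=|z|/(1-|1-z|)\ge1$. We claim that $|F_v(z)|\le\kappa(z)^j$ whenever every path from $v$ to a leaf has at most $j$ exits. We argue by induction on the height of $v$. The claim is immediate at leaves, at balanced splits, and when $v_x=v^\circ$. In the remaining case, paths from $v_x$ have at most $j-1$ exits, so

$$|F_v(z)|\le|z|\kappa(z)^{j-1}+|1-z|\kappa(z)^j=\kappa(z)^j.$$

The same induction applies to $G$, with $z/p$ in place of $z$ and a factor $1/p$ for each balanced split. By Eq. 3,

$$|F(z)|\le\kappa(z)^\nu\ \text{ if }|1-z|<1,\qquad |G(z)|\le p^{-b}\kappa(z/p)^\nu\ \text{ if }|1-z/p|<1. \tag{8}$$

If $\operatorname{Re}t\ge3/4$, then $|t-1|<|t|$ and

$$\kappa(1/t)=\frac1{|t|-|t-1|}=\frac{|t|+|t-1|}{2\operatorname{Re}t-1}\le4|t|. \tag{9}$$

Consequently, in the strip $3/4\le\operatorname{Re}t\le1/p$,

$$|F(1/t)\varphi(t)|\le\frac{4^\nu e^{a(\operatorname{Re}t-1)}}{|t-1|^2}.$$

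The only pole in the strip is at $t=1$, with residue $F(1)=f(x)$. Let $I(\alpha)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}t=\alpha}F(1/t)\varphi(t)\,dt$. The quadratic decay lets us apply the residue theorem to the strip, which gives $f(x)=I(1/p)-I(3/4)$. Since

$$\frac1{2\pi}\int_{\operatorname{Re}t=\alpha}\frac{|dt|}{|t-1|^2}=\frac1{2|\alpha-1|},$$

we have $|I(3/4)|\le2\cdot4^\nu e^{-a/4}=\delta$.

On the line $\operatorname{Re}t=1/p$, Eq. 9 applied to $pt$ gives $\kappa(1/(pt))\le4p|t|\le|t|$. By Eq. 8,

$$|G(1/t)\varphi(t)|\le\frac{p^{-b}e^{a/p}}{|t-1|^2}.$$

So the integral in Eq. 4 converges absolutely and $|g_f|\le p^{-b}e^{a/p}$. Also $\mathbb E_Ag_f=\operatorname{Re}I(1/p)$, which is within $\delta$ of $f(x)$. Finally, $\ln^2(1/p)\le3/\sqrt p$ gives

$$b\ln\frac1p\le\frac1p+\frac{3\ln s}{p\ln(1/p)}.$$

Together with the values of $a$ and $\nu$, this proves $|g_f|\le M$. □

**Proof of Theorem 2.** Take $p=1/(2\rho)$, so that $\mathbb E|A|=m/2$. By the Chernoff bound, $P(|A|>m)\le e^{-m/6}$. If $m\ge6\ln(M/\delta)$, replacing $g_f$ by zero on this event raises its bias to at most $2\delta$. By Hoeffding's inequality and a union bound,

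$$N=\big\lceil2M^2\delta^{-2}\ln(6Z)\big\rceil \tag{10}$$

records then estimate any $Z$ prescribed quantities of the form $\mathbb E f_y(x)$ to within $3\delta$, with probability at least $2/3$. Here $f_0$ and $f_1$ are $[0,1]$-valued DTs with at most $s$ twigs. The reading rule is a fixed design.

*1) The DT.* The left side of Eq. 2 is at most $2\sqrt{P(S)}$. Every split of a screened DT therefore has probability at least $\lambda^2/4$. Twigs are disjoint cells, so a screened DT has at most $s=4/\lambda^2$ of them. Any DT with at most $s$ twigs has at most $qs\le2^{q^{3/4}}$ splits, because every split lies on the path to a twig.

Rounding the optimal leaf values down to multiples of $\varepsilon$ increases the loss by at most $\varepsilon^2\le\varepsilon/10$. So the class $\mathcal H$ of Algorithm 1 contains a function within $\varepsilon/10$ of the screened optimum. Listing nodes in preorder gives $|\mathcal H|\le(q+2/\varepsilon)^{1+Kqs}$.

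With $\delta=\varepsilon/10$, Theorem 3 gives $\ln(M/\delta)=O(E_F)$, and also $\ln s=O(E_F)$. Hence $m\ge CE_F$ meets the condition on $m$, and Eq. 10 with $Z=|\mathcal H|$ is at most $Kq^2e^{CE_F}$. When all estimates are accurate, the selected function has loss within $6\delta+\varepsilon/10<\varepsilon$ of the screened optimum. The loss $L_{\hat T}$ of its DT is no larger.

*2) The LASSO.* Every cell indicator is a DT with at most one twig. Take $s=1$ and $\delta=\lambda^3/18$, so that $\ln(M/\delta)=O(E_L)$. Estimate $P(S)$ and $\mathbb E[y1_S]$ for all $(K+1)^q$ cells. By Eq. 10 this takes at most $Kq^2e^{CE_L}$ records.

Every minimizer of Eq. 1 has $\lambda\|w\|_1\le L(0)\le1$, and

$$L(w)-\mathbb Ey^2=\sum_{S,S'}w_Sw_{S'}P(S\cap S')-2\sum_Sw_S\mathbb E[y1_S]+\lambda\|w\|_1.$$

Each $S\cap S'$ is a cell or is empty. On the ball $\|w\|_1\le1/\lambda$, substituting the estimates changes this expression by at most $3\delta(\lambda^{-2}+2\lambda^{-1})\le\lambda/2\le\varepsilon/2$. A minimizer of the estimated expression on this ball is therefore within $\varepsilon$ of optimal. □

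**Proof of Corollary 1.** We have $mE_L=q\Lambda$ and $mE_T=q(\Lambda/\ln q+\ln(1/\varepsilon))$. Neither depends on $m$, and both are at most $2q^{3/2}$. The claimed thresholds are their square roots, which are $O(q^{3/4})$ and so lie below $q^{0.99}$. For $m\le q^{0.99}$ we have $E_F\le100E_T$. In this range both $E_L$ and $E_T$ are at least $q^{0.01}$, which dominates $\ln(Kq^2)$. Parts (a) and (b) now follow from Theorems 1 and 2.

For part (c), $\lambda\le1/q$ gives $\Lambda\ge\ln\rho$ and $\ln(Kq^2)\le3\Lambda$. With $\varepsilon$ fixed, $E_F=\Theta(\rho\Lambda/\ln\rho)$. Since $E_F\le2E_L$, a budget $m\ge Cm_L$ meets both conditions of Theorem 2, and the two theorems give the stated exponents. □
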